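# Stochastic Linear Bandits with Feedback in the Contexts: the Optimal Regret is $d^{3/2}\log(T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-armed linear bandits with i.i.d. $d$-dimensional contexts, Song and Zhou bound the regret of their Tr-LinUCB algorithm by $O(d^2\log(2d)\log(T))$ under margin, positive-definiteness and continuity conditions, and by $O(d\log(T))$ under one further geometric condition. We determine how far the first bound can be improved when the contexts may depend on earlier rewards and the conditions hold given the past. For Tr-LinUCB, the factor $d^2$ cannot be reduced by any choice of truncation time or confidence radius. Over all algorithms, the minimax regret is of order $d^{3/2}\log(T)$ for $T\ge d^4$, with no logarithmic gap. The lower bound holds even if all but a vanishing fraction of the contexts are uniform on a sphere. The upper bound is attained in polynomial time, without knowledge of $T$ or of the noise level. In the low dimensional regime, either independence or the geometric condition restores the rate $d\log(T)$.

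**MSC:** Primary 62L10; secondary 62C20. **Keywords:** Stochastic linear bandits, margin condition, adaptive contexts, minimax optimality.

## 1. Introduction

In the linear response bandit of Goldenshluger and Zeevi [6], a learner sees a context $X_t\in\mathbb R^d$, chooses an arm $k\in\{1,2\}$, and receives a noisy reward with mean $\theta_k'X_t$. Logarithmic regret is possible if contexts seldom lie near the decision boundary and each arm is clearly optimal on a set of contexts spanning $\mathbb R^d$.

For i.i.d. contexts, the dependence on $d$ has been improved several times. The bound $O(d^3\log(T))$ of [6] became $O(d^2\log^{3/2}(d)\log(T))$ in [2]. Song and Zhou [17] introduced Tr-LinUCB, which runs LinUCB [1] until a time $S$ and then acts greedily. They proved an $O(d^2\log(2d)\log(T))$ bound under conditions labelled (C.I)–(C.IV). With an additional condition (C.V), and for $d\le\log(T)/\log\log(T)$, they obtained the minimax rate $d\log(T)$. They remarked that their $d^2$ bound might not be tight for any family of instances.

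Their argument for that bound needs little more than control of the law of each context given the past. It is therefore natural to ask for the best bound that such control can yield. The question also matters in applications, where earlier outcomes can influence which patients or users arrive next. We call this dependence *feedback*.

### 1.1 Our contributions

First, we show that under the conditional forms of (C.I)–(C.IV), every algorithm has worst-case regret $\Omega(d^{3/2}\log(T))$. The hard instances are the spherical instances of [17], except that the context at time $t$ is replaced with probability at most $d/\sqrt t$.

Second, we prove a matching upper bound. The algorithm plays greedily in blocks, re-examines each block's decisions using the next block's data, and corrects its estimate along the context where it appears to have erred most.

Third, we show that the worst-case regret of Tr-LinUCB, at its best truncation time, is of order $d^2\log(T)$. A single instance gives the lower bound for all truncation times and all confidence radii.

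Finally, we show that the exponent $3/2$ requires both feedback and the failure of (C.V). In the low dimensional regime of [17], the minimax rates are as follows; the upper left entry is from [17].

| | (C.I)–(C.V) | (C.I)–(C.IV) |
|---|---|---|
| i.i.d. contexts | $d\log(T)$ | $d\log(T)$ |
| contexts with feedback | $d\log(T)$ | $d^{3/2}\log(T)$ |

### 1.2 More on adaptive contexts

The logarithmic and polylogarithmic bounds in [2, 6, 7, 17] assume independent contexts. Dependent contexts are treated in [10, 16], with regret of order $\sqrt T$. Without a margin condition, the two-armed minimax regret is $\sqrt{dT}$ up to logarithms, for oblivious contexts [3, 13] and for adaptive ones [5].

The closest work is that of Jin [9]. For $2\le K\le d$ adaptively chosen actions and $T\ge d^2$, Jin obtains the rate $K^{1/4}\sqrt{dT}$ up to logarithms. In that setting adaptivity has no polynomial cost when $K=2$. We show that it has one in the logarithmic regime, and we determine the cost up to a constant.

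Our lower bound shares its scheme with [9]: a Gaussian posterior, blocks that each hide a label, and a budget on the trace of the posterior precision. Here the label is a sign carried by rare contexts. These contexts satisfy the margin condition, they are too rare to speed up learning of the sign, and the construction continues over $\log(T)$ time scales.

Counting corrections by a squared distance goes back to the perceptron [15] and is also used in [9], whose algorithms enumerate exponentially many correction sequences. We find the corrections from data. Our block estimator is a version of online debiasing [4, 11], with step sizes and a stopping rule chosen to avoid logarithmic losses.

### 1.3 Outline and notations

Section 2 gives the model and the algorithms, and Section 3 states the results. Sections 4 and 5 prove the main upper and lower bounds, and Section 6 concludes. The appendices contain the other proofs.

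**Notations.** A prime denotes transposition, $\|\cdot\|$ the Euclidean or operator norm, $\mathbb I$ an identity matrix, and $I(\cdot)$ an indicator. We write $\mathcal S^{d-1}$ for the unit sphere, $e_1,e_2$ for the first two coordinate vectors, and $\bar x$ for the projection of $x$ onto $e_1^\perp$. Positive constants $c,C$ may change between occurrences and never depend on $d$ or $T$.

## 2. Problem Formulation and the Audited Greedy Algorithm

Let $d\ge3$ and $T\ge\max\{d,16\}$. At each time $t\ge1$ the learner observes $X_t$, selects $A_t\in\{1,2\}$, and receives
$$Y_t=\theta_{A_t}'X_t+\epsilon_t .$$
An admissible rule uses only the past observations, $X_t$, and private coin tosses. Let $\mathcal F_t$ be generated by the observations and tosses up to time $t$, and let $\mathbb P_t,\mathbb E_t$ denote conditioning on $\mathcal F_{t-1}$.

Given $\mathcal F_{t-1}$, the context $X_t$ has law $F_t$, a measurable function of $(X_s,A_s,Y_s)_{s<t}$. A problem instance consists of $\theta_1,\theta_2$, these functions, and the conditional noise laws. It is fixed in advance and unknown to the learner. The i.i.d. case is $F_t\equiv F$. With $\Delta=\theta_1-\theta_2$, define
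$$R_T=\sum_{t\le T}\mathbb E[\hat r_t],\qquad \hat r_t=\max_k\theta_k'X_t-\theta_{A_t}'X_t .$$

### 2.1 The Tr-LinUCB algorithm

For $\lambda>0$, let
$$V_t^{(k)}=\lambda\mathbb I+\sum_{s\le t,\,A_s=k}X_sX_s',\qquad \hat\theta_t^{(k)}=(V_t^{(k)})^{-1}\sum_{s\le t,\,A_s=k}X_sY_s,$$
and put $\hat\Delta_t=\hat\theta_t^{(1)}-\hat\theta_t^{(2)}$. A *ridge index rule* selects
$$A_{t+1}\in\arg\max_k\ \big\{(\hat\theta_t^{(k)})'X_{t+1}+B_t^{(k)}(X_{t+1})\big\},$$
where each bonus $B_t^{(k)}$ is a real-valued even function determined by $\mathcal F_t$. Tr-LinUCB is the case
$$B_t^{(k)}(x)=I(t<S)\sqrt{\beta_t^{(k)}\,x'(V_t^{(k)})^{-1}x},\qquad \sqrt{\beta_t^{(k)}}=m_\theta\sqrt\lambda+\sigma\sqrt{2\log(T)+\log\det(V_t^{(k)}/\lambda)}.$$

### 2.2 The proposed algorithm

The algorithm uses only the constants $m_X$ and $\ell_0$ of Subsection 3.1. Put $D=dm_X^2$. Let $n_*\ge3$ be the least integer such that
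$$n\ge60\,\ell_0^{-2}D\log^2(n)\quad\text{for all }n\ge n_*. \tag{1}$$
Then $n_*\le Cd\log^2(d)$.

**Blocks.** A block $\mathsf B(w,n)$, with $w\in\mathbb R^d$ and $n\ge n_*$, has $J=\lceil\log_2n\rceil$ stages. Set
$$n_i=\lceil n(2^{-i}+1/J)\rceil,\qquad \eta_i=3/(\ell_0^2n_i),\qquad i\le J.$$
Start from $Z^{(k)}=\mathbb I$ and $\tilde\theta^{(k)}=0$ for both arms. Stage $i$ has three steps.

1. Set $Q^{(1)}=Q^{(2)}=\mathbb I$.
2. Play $n_i$ *greedy rounds*, in which $A_t=1$ if and only if $w'X_t\ge0$.
3. While $\max_k\|Q^{(k)}\|>1/2$, play *random rounds*, in which a fair coin chooses $A_t$.

After each round of either kind, with $k=A_t$, add $\eta_iZ^{(k)}X_tY_t$ to $\tilde\theta^{(k)}$. Then multiply both $Z^{(k)}$ and $Q^{(k)}$ on the right by $\mathbb I-\eta_iX_tX_t'$. The *output* of the block is the final value of $\tilde\theta^{(1)}-\tilde\theta^{(2)}$.

**Audits.** A block $\mathsf B(w,n)$ is audited using the output $\tilde\Delta$ of the next block. For each of its greedy rounds $s$, put $a_s=1$ if $A_s=1$ and $a_s=-1$ otherwise, and let $\tilde z_s=-a_s\tilde\Delta'X_s$.

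Mark these rounds independently with probability $q=(nd)^{-1/2}$. Let $\mathcal J$ consist of the marked rounds and those with $\tilde z_s\ge\ell_0/2$. Set $\rho=\max(\{0\}\cup\{\tilde z_s:s\in\mathcal J\})$. If $\rho=0$, the audit returns $w^+=w$. Otherwise, with $s^*$ a maximizer, it returns
$$w^+=w-\rho\,a_{s^*}X_{s^*}/D .$$

**Epochs.** Let $N_0=\max\{n_*,\lceil d\sqrt{n_*}\rceil\}$. Epoch $0$ is the single block $\mathsf B(0,N_0)$. For epoch $e\ge1$, set
$$N=2^eN_0,\qquad n=\max\{n_*,\lceil N/\sqrt d\rceil\},\qquad m=\lceil N/n\rceil,$$
and run $\mathsf B(w_1,n),\dots,\mathsf B(w_m,n)$. Here $w_1=w_2$ is the average of the outputs of the preceding epoch, and $w_{j+2}$ is returned by the audit of block $j$.

## 3. Regret analysis

### 3.1 Assumptions

We impose the conditions of [17] on the conditional laws, almost surely and for every $t$. Let $L_0,L_1>1$ and $\ell_0,\ell_1\in(0,1)$. Write $\mathcal U^{(1)}=\{x:\Delta'x>\ell_0\}$ and $\mathcal U^{(2)}=\{x:\Delta'x<-\ell_0\}$.

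**(C.I)** For both arms, $\|\theta_k\|\le m_\theta$ and $\mathbb E_t|\theta_k'X_t|\le m_R$. Also $\|X_t\|\le\sqrt d\,m_X$, and $\mathbb E[e^{y\epsilon_t}\mid\mathcal F_{t-1},X_t,A_t]\le e^{y^2\sigma^2/2}$ for $y\in\mathbb R$.

**(C.II)** $\mathbb P_t(|\Delta'X_t|\le y)\le L_0y$ for $y>0$.

**(C.III)** $\mathbb E_t[X_tX_t'I(X_t\in\mathcal U^{(k)})]\succeq\ell_0^2\mathbb I$ for both arms.

**(C.IV)** $\mathbb P_t(|u'X_t|\le\ell_1)\le1/4$ for $u\in\mathcal S^{d-1}$.

**(C.V)** $\|\Delta\|\ge1/L_1$ and, for $u_*=\Delta/\|\Delta\|$ and all $v\in\mathcal S^{d-1}$,
$$\mathbb E_t\big[|u_*'X_t|\,I(\mathrm{sgn}(u_*'X_t)\ne\mathrm{sgn}(v'X_t))\big]\le L_1\|u_*-v\|^2 .$$

Constants in the upper bounds depend only on the constants in the conditions assumed, and on $\lambda$ for Tr-LinUCB.

### 3.2 Optimal dependence on the dimension $d$

**Theorem 3.1.** *Under (C.I)–(C.III), the audited greedy algorithm satisfies $R_T\le Cd^{3/2}\log(T)$.*

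*Proof.* See Section 4. ∎

For the lower bounds we use the following family.

**(P)** The parameters are $\theta_1=0$ and $1/2\le\|\theta_2\|\le1$. Each noise variable is $N(0,1)$, independent of everything preceding it. The context laws are
$$F_t=(1-\delta_t)\,\mathrm{Unif}(\sqrt d\,\mathcal S^{d-1})+\delta_tG_t ,$$
with deterministic $0\le\delta_t\le\min\{1/(10d),\,d/\sqrt t\}$. The law $G_t$ may depend on the past, is supported on $\{\|x\|\le2\sqrt d\}$, and satisfies $\delta_tG_t(|\theta_2'x|\le y)\le y$ for all $y>0$.

Taking $\delta_t\equiv0$ gives the spherical family of [17, Theorem 3.7].

**Lemma 3.2.** *Every instance in (P) satisfies (C.I)–(C.IV), with $m_\theta=\sigma=1$, $m_X=m_R=2$, $L_0=5$ and $\ell_0=\ell_1=1/16$.*

*Proof.* See Appendix B. ∎

**Theorem 3.3.** *There are absolute constants $c,C,T_0>0$ such that, for $T\ge\max\{d^4,T_0\}$,*
$$c\,d^{3/2}\log(T)\ \le\ \inf_{\text{admissible rules}}\ \sup_{\mathrm{(P)}}R_T\ \le\ C\,d^{3/2}\log(T).$$
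*The same holds for the supremum over all instances satisfying (C.I)–(C.IV) with the constants of Lemma 3.2.*

*Proof.* The upper bounds follow from Theorem 3.1 and Lemma 3.2. See Section 5 for the lower bound. ∎

The following heuristic explains the exponent. At time $t$, the posterior variance is about $1/t$ in each direction. Suppose a rare context discloses, up to sign, the estimation error $h$ in $m$ directions, so that $\|h\|^2\approx m/t$. Ordinary contexts need about $t/m$ rounds to identify the sign.

Until then, a context of length $\sqrt d$ along $h$ has a gap $\delta\approx\sqrt{dm/t}$ of unknown sign. Condition (C.II) allows it probability $\delta$, so it costs $dm/t$ per round. The disclosure adds about $mt$ to the trace of the posterior precision, while $t/m$ ordinary rounds add $dt/m$. The construction can therefore be repeated indefinitely as long as $m\lesssim\sqrt d$.

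### 3.3 Sub-optimality of Tr-LinUCB

**Theorem 3.4.** *Fix $\lambda>0$.*

*(i) Under (C.I)–(C.IV), there is a truncation time $S\le Cd^2\log(T)$, depending only on $d$, $T$ and the constants, for which Tr-LinUCB has $R_T\le Cd^2\log(T)$.*

*(ii) For each $d$ there is an instance in (P) on which every ridge index rule with parameter $\lambda$ has $R_T\ge cd^2\log(T)$ for all $T\ge\max\{d^5,T_0\}$. Here $c$ is absolute and $T_0$ depends only on $\lambda$.*

*Proof.* See Appendix A. ∎

Part (ii) covers the greedy rule, LinUCB with any confidence radius, and Tr-LinUCB with any truncation time, including one chosen from the data.

### 3.4 The roles of independence and of (C.V)

For comparison, consider the rule that runs $\mathsf B(w,n)$ for $n=n_*,2n_*,4n_*,\dots$, where $w$ is the preceding output and initially $w=0$.

**Theorem 3.5.** *Assume (C.I)–(C.III). This rule has $R_T\le Cd(\log(T)+\log^2(d))$ if the contexts are i.i.d., and $R_T\le Cd(\log(T)+d)$ if (C.V) holds.*

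*Proof.* See Section 4. ∎

Together with the lower bound of [17, Theorem 3.7], this completes the table in Subsection 1.1.

## 4. Upper bounds: proofs of Theorems 3.1 and 3.5

Whether round $t$ is a specified greedy or random round of a specified block is determined by $\mathcal F_{t-1}$. The conditions can therefore be applied at these random times. In particular, each round has conditional expected regret at most $2m_R$.

For a block $\mathsf B(w,n)$, put $\tau=\sqrt{d/n}$. It has $\nu=\sum_in_i\in[n,3n]$ greedy rounds. Let $\mathcal B$ be the event that one of them has regret greater than $\ell_0$. Taking traces in (C.III) gives $m_X\ge\ell_0$, so $n\ge60d$. For each fixed $c>0$, (C.II) and (1) give
$$\mathbb E_t\,e^{-c(\Delta'X_t)^2/\tau^2}\le C\tau,\qquad ne^{-c/\tau^2}\le C\tau^2. \tag{2}$$

**Lemma 4.1.** *Let $\mathcal G$ be the information at the start of a block $\mathsf B(w,n)$.*

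*(i) The block ends almost surely. Its random rounds have total expected regret at most $Cn(\mathbb P(\mathcal B)+\tau^2)$.*

*(ii) Its output is $\tilde\Delta=\Delta+M+b$, where $\|b\|\le C/n$ and $\mathbb E[e^{v'M}\mid\mathcal G]\le e^{C\|v\|^2/n}$ for all $v$. Consequently, $\mathbb E[M\mid\mathcal G]=0$, $\mathbb E\|M\|^4\le C\tau^4$, and for $\mathcal G$-measurable $x$ with $\|x\|^2\le D$,*
$$\mathbb P\big(|x'(\tilde\Delta-\Delta)|\ge y\mid\mathcal G\big)\le Ce^{-cy^2/\tau^2},\qquad y\ge0. \tag{3}$$

The next lemma says that a block with large regret produces a large decrease in $\Phi(w)=D\|w-\Delta\|^2$.

**Lemma 4.2.** *Suppose $\mathsf B(w,n)$ is audited using a next block whose size parameter is at least $n$, and $\mathbb E\Phi(w)<\infty$. Then the expected regret of $\mathsf B(w,n)$ is at most $Cn(\mathbb E\rho^2+\tau^2)$, and*
$$\mathbb E\rho^2\le6\big(\mathbb E\Phi(w)-\mathbb E\Phi(w^+)\big)+C\tau^2. \tag{4}$$

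The lemmas are proved in Subsections 4.1 and 4.2.

*Proof of Theorem 3.1.* By Lemma 4.1(i), epoch $0$ costs at most $CN_0\le Cd^{3/2}\log(d)$.

Fix an epoch $e\ge1$. The preceding epoch has $m'$ blocks of size $n'$, with $m'n'\ge N/2$ and $m'\le n'$. Their terms $M$ are martingale differences. Lemma 4.1(ii) therefore gives
$$\mathbb E\Phi(w_1)=\mathbb E\Phi(w_2)\le CD\Big(\frac d{m'n'}+\frac1{(n')^2}\Big)\le\frac{Cd^2}N .$$

For the analysis, also audit blocks $m-1$ and $m$, the latter using the first block of the next epoch. These two audits do not affect the play. Summing (4) over the epoch and telescoping gives
$$\sum_{j\le m}\mathbb E\rho_j^2\le Cd^2/N+Cm\tau^2 .$$
Since $m\le2\sqrt d$, the expected regret of the epoch is at most
$$C\Big(\frac{nd^2}N+md\Big)\le C\Big(d^{3/2}+\frac{n_*d^2}{2^eN_0}\Big)\le C\big(d^{3/2}+2^{-e}d^{3/2}\log(d)\big).$$
Epoch $e$ lasts at least $2^e$ rounds. Summing over $e\le\lceil\log_2T\rceil$ and using $T\ge d$ proves the theorem. ∎

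*Proof of Theorem 3.5.* The first block costs at most $Cn_*$. In each later block, $w$ satisfies the bounds of Lemma 4.1(ii), with different constants. A greedy round incurs regret only if $|(w-\Delta)'X_t|\ge|\Delta'X_t|$.

For i.i.d. contexts, the context of each greedy round is independent of $w$. Conditioning on it and using (2) and (3) bounds the expected regret of the round by $C\tau^2$. It also gives $\mathbb P(\mathcal B)\le Cne^{-c/\tau^2}\le C\tau^2$. Each later block thus costs at most $Cd$.

Under (C.V), the conditional regret of a greedy round is at most $C\|w-\Delta\|^2$. For $w\ne0$ this follows from $\big\|w/\|w\|-u_*\big\|\le2\|w-\Delta\|/\|\Delta\|$, and for $w=0$ from $\|\Delta\|\ge1/L_1$. So the greedy rounds cost at most $Cd$ per block. Moreover,
$$\mathbb P(\mathcal B)\le\mathbb P\big(\|w-\Delta\|>\ell_0/\sqrt D\big)\le\min\{1,Cd^4/n^2\}.$$
Hence $n\mathbb P(\mathcal B)$ sums to at most $Cd^2$ over the blocks. ∎

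### 4.1 Proof of Lemma 4.1

Since $J\le2\log(n)$, condition (1) gives $\lfloor1/(2\eta_iD)\rfloor\ge4\log(n)$. Every factor $\mathbb I-\eta_iX_tX_t'$ is therefore a contraction. Lemma C.1, applied to $n_i$ factors, has failure probability at most $dn^{-4}\le n^{-3}$.

(i) In a random round, $X_tI(A_t=k)$ has conditional second moment $\frac12\mathbb E_t[X_tX_t']\succeq\ell_0^2\mathbb I$, by (C.III) for both arms. Apply Lemma C.1 to successive stretches of $n_i$ such vectors, using $X_t$ itself once the stage has ended. The stage survives each stretch with conditional probability at most $2n^{-3}\le1/2$. Thus, given that it has random rounds, their expected number is at most $2n_i$.

For the greedy rounds, apply Lemma C.1 to $X_tI(A_t=k\text{ or }X_t\in\mathcal U^{(k)})$. Outside $\mathcal B$, this vector equals $X_tI(A_t=k)$. So the stage has random rounds with probability at most $\mathbb P(\mathcal B)+2n^{-3}$. Summing over stages proves (i).

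(ii) An update of arm $k$ subtracts $\eta_iZ^{(k)}X_tX_t'$ from $Z^{(k)}$. By telescoping,
$$\tilde\theta^{(k)}-\theta_k=-Z^{(k)}_{\rm end}\theta_k+\sum_{t:A_t=k}\eta_{i(t)}Z^{(k)}_{t-1}X_t\epsilon_t ,$$
where $i(t)$ is the stage of round $t$. The stopping rule gives $\|Z^{(k)}_{\rm end}\|\le2^{-J}\le1/n$. Taking the difference between the two arms defines $b$ and $M$.

Fix $v$ and let $v_t=(Z_t^{(k)})'v$. When arm $k$ is updated, $v_t=(\mathbb I-\eta_iX_tX_t')v_{t-1}$, and so
$$\eta_i(v_{t-1}'X_t)^2\le\|v_{t-1}\|^2-\|v_t\|^2 .$$
At the start of stage $i$ we have $\|v_t\|^2\le4^{1-i}\|v\|^2$. Hence, on every path,
$$\sum_{t:A_t=k}\eta_{i(t)}^2(v_{t-1}'X_t)^2\le\sum_i\eta_i4^{1-i}\|v\|^2\le\frac{12\|v\|^2}{\ell_0^2n}.$$
Thus $v'M=\sum_t\gamma_t\epsilon_t$, where $\gamma_t$ is known before $\epsilon_t$ is drawn and $\sum_t\gamma_t^2\le C\|v\|^2/n$. The usual exponential supermartingale and Fatou's lemma bound $\mathbb E[e^{v'M}\mid\mathcal G]$ as claimed. The other assertions are standard subgaussian consequences, using $|x'b|\le C\tau$. ∎

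### 4.2 Proof of Lemma 4.2

The index $s$ ranges over the greedy rounds of the audited block. Put $z_s=-a_s\Delta'X_s$, so that $\hat r_s=(z_s)_+$, and put $\xi_s=\tilde z_s-z_s$. Conditionally on the history to the end of the audited block, each $\xi_s$ obeys the tail bound (3). The marks are independent of both blocks. With empty maxima equal to zero, define
$$W=\max_{s\in\mathcal J}\big(|\xi_s|-|z_s|/4\big)_+,\qquad \zeta=\max_{s\text{ marked}}\hat r_s .$$

*Step 1: $\mathbb EW^2\le C\tau^2$.* If $\tilde z_s\ge\ell_0/2$ and $|\xi_s|\le\ell_0/10$, then $|\xi_s|\le z_s/4$. Therefore
$$W^2\le\sum_{s\text{ marked}}\big(|\xi_s|-|z_s|/4\big)_+^2+\sum_s\xi_s^2\,I(|\xi_s|>\ell_0/10).$$
By (3), (2) and $q=1/(n\tau)$,
$$\mathbb EW^2\le Cq\tau^2\sum_s\mathbb Ee^{-cz_s^2/\tau^2}+Cn\tau^2e^{-c/\tau^2}\le C\tau^2 .$$

*Step 2: proof of (4).* Suppose $\rho>0$, and write $s=s^*$. Since $a_sw'X_s\ge0$, we have $a_s(w-\Delta)'X_s\ge z_s=\rho-\xi_s$. Hence
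$$\Phi(w^+)\le\Phi(w)-2\rho z_s+\rho^2=\Phi(w)-\rho^2+2\rho\xi_s .$$
Also $|\xi_s|\le W+(\rho+|\xi_s|)/4$, so $|\xi_s|\le(\rho+4W)/3$. It follows that
$$\Phi(w^+)\le\Phi(w)-\tfrac13\rho^2+\tfrac83\rho W\le\Phi(w)-\tfrac16\rho^2+\tfrac{32}3W^2 .$$
This is also true when $\rho=0$. Step 1 now gives (4).

*Step 3: the random rounds.* On $\mathcal B\cap\{\max_s|\xi_s|\le\ell_0/10\}$, we have $\rho\ge\ell_0/2$. By Markov's inequality, (3) and (2), $\mathbb P(\mathcal B)\le C(\mathbb E\rho^2+\tau^2)$. Lemma 4.1(i) gives the required bound for the random rounds.

*Step 4: the greedy rounds.* By the definition of $W$, $\rho\ge3\zeta/4-W$. It therefore suffices to prove
$$\mathbb E\sum_s\hat r_s\le Cn(\mathbb E\zeta^2+\tau^2). \tag{5}$$

Order the regrets as $r_{(1)}\ge\dots\ge r_{(\nu)}$, and let $\kappa=\lceil1/q\rceil\le\min\{2n\tau,\nu\}$. For $i\le\kappa$, the first marked term is the $i$-th with conditional probability $q(1-q)^{i-1}\ge q/4$. Hence
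$$\mathbb E\zeta^2\ge\frac q4\,\mathbb E\sum_{i\le\kappa}r_{(i)}^2\ge\frac14\,\mathbb Er_{(\kappa)}^2. \tag{6}$$
Using $r\le\tau+r^2/\tau$, the largest $\kappa$ regrets have expected sum at most $2n\tau^2+4n\mathbb E\zeta^2$.

For the remaining regrets, let $\Lambda(y)=\#\{s:|z_s|\le y\}$ and $y_l=2^l\tau$ for $l\ge0$. Let $y$ be the smallest $y_l$ with $y_l\ge r_{(\kappa)}$. The remaining regrets sum to at most
$$y\Lambda(y)\le2L_0\nu\big(\tau^2+4r_{(\kappa)}^2\big)+\sum_{l\ge0}y_l\big(\Lambda(y_l)-2L_0\nu y_l\big)_+ .$$
Successive conditioning and (C.II) give $\mathbb E2^{\Lambda(y_l)}\le e^{L_0\nu y_l}$. Since $x_+\le2^x$, the last sum has expectation at most
$$\sum_ly_l(e/4)^{L_0\nu y_l}\le C\le Cn\tau^2 .$$
Together with (6), this proves (5). ∎

## 5. Lower bound for all admissible rules: proof of Theorem 3.3

All constants in this section are absolute. We construct a random instance and bound the Bayes regret of an arbitrary fixed rule.

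Let $m=\lfloor\sqrt d\rfloor\le d/2$ and $t_0=\lceil C_0d^{7/2}\rceil$, where $C_0\ge1$ is chosen in Step 3. Episode $j\ge0$ consists of the rounds in $(t_j,t_{j+1}]$, where
$$t_{j+1}=t_j+n_j,\qquad n_j=\Big\lceil\frac{6mt_j}d\Big\rceil\le\frac{7mt_j}d,\qquad v_j=\frac1{12t_j},\qquad \gamma_j^2=\frac{dmv_j}{32}.$$
Set $\delta_t=\gamma_j$ in episode $j$, and $\delta_t=0$ for $t\le t_0$. Since $t_j\ge d^{7/2}$ and $t_{j+1}\le5t_j$, these numbers satisfy the bound in (P).

*Step 1: the construction.* The Gaussian vectors and covariance matrices below live on $e_1^\perp$. Let
$$\theta_1=0,\qquad\theta_2=e_1/2+\vartheta,\qquad\vartheta\sim N(0,\mathbb I/t_0).$$
Let $g_j,\tilde g_j$, $j\ge0$, be independent standard Gaussian vectors. The environment forms a vector $h_j$ before episode $j$, and the vector $o_j=\vartheta+\tilde g_j/\sqrt{n_j}$ after it. Let $\mathcal H_j$ be generated by $\mathcal F_{t_j}$ and $(h_i,o_i)_{i<j}$.

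We show inductively that $\vartheta\mid\mathcal H_j\sim N(\mu_j,\Sigma_j)$, with
$$\Sigma_j^{-1}\succeq t_j\mathbb I,\qquad\operatorname{tr}(\Sigma_j^{-1})\le3dt_j. \tag{7}$$
For $j=0$ this follows from $\Sigma_0^{-1}=t_0\mathbb I+\sum_{s\le t_0,\,A_s=2}\bar X_s\bar X_s'$.

Assume (7). The $m$-th smallest eigenvalue of $\Sigma_j^{-1}$ is at most $3dt_j/(d-m)\le6t_j$. So the $m$ largest eigenvalues of $\Sigma_j$ are at least $2v_j$. Let $\Pi_j$ project onto the span of $m$ corresponding orthonormal eigenvectors, chosen measurably. Define
$$h_j=v_j\Pi_j\Sigma_j^{-1}(\vartheta-\mu_j)+\big(v_j\Pi_j-v_j^2\Pi_j\Sigma_j^{-1}\big)^{1/2}g_j,\qquad f_j=\vartheta-\mu_j-h_j .$$
Given $\mathcal H_j$, both $\operatorname{Cov}(h_j)$ and $\operatorname{Cov}(h_j,\vartheta)$ equal $v_j\Pi_j$. Thus $h_j$ and $f_j$ are conditionally independent, with
$$h_j\sim N(0,v_j\Pi_j),\qquad f_j\sim N(0,\Sigma_j-v_j\Pi_j). \tag{8}$$

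Let $u_j=h_j/\|h_j\|$, with $u_j=e_2$ if $h_j=0$. Let $\mu_j^\circ=\mu_jI(\|\mu_j\|\le1/2)$. Throughout episode $j$, take $G_t$ to be the law of
$$x=\iota\,\big\{2(\gamma_jU-\sqrt d\,u_j'\mu_j^\circ)\,e_1+\sqrt d\,u_j\big\},$$
where $\iota$ is a fair sign and $U$ is an independent uniform variable on $[-1,1]$. This law is unchanged when $h_j$ is replaced by $-h_j$. Moreover, $\|x\|\le2\sqrt d$ and
$$\theta_2'x=\iota\,\big\{\gamma_jU+\sqrt d\,u_j'(\vartheta-\mu_j^\circ)\big\}. \tag{9}$$
The density of (9) is at most $1/(2\gamma_j)$, so $\gamma_jG_t(|\theta_2'x|\le y)\le y$.

Given $\mathcal H_j$ and $h_j$, neither the context law nor the rule involves $\vartheta$. Only the rewards of arm 2 and $o_j$ contribute to the likelihood. The next posterior is therefore Gaussian, with
$$\begin{aligned}\Sigma_{j+1}^{-1}&=(\Sigma_j-v_j\Pi_j)^{-1}+\sum\bar X_s\bar X_s'+n_j\mathbb I,\\ \Sigma_{j+1}^{-1}\mu_{j+1}&=(\Sigma_j-v_j\Pi_j)^{-1}(\mu_j+h_j)+\sum\bar X_s(Y_s-e_1'X_s/2)+n_jo_j.\end{aligned}$$
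Both sums are over the rounds of the episode with $A_s=2$.

The first part of (7) follows for $j+1$. For the second part, $\|\bar X_s\|^2\le d$, and $(a-v_j)^{-1}-a^{-1}\le1/(2v_j)$ whenever $a\ge2v_j$. So the trace grows by at most $6mt_j+2dn_j\le3dn_j$. This completes the induction.

For fixed $\omega=(\vartheta,(g_j,\tilde g_j)_{j\ge0})$, these recursions make $F_t$ a function of the observed history, with no reference to the rule. Thus each $\omega$ with $\|\vartheta\|\le1/2$ defines an instance in (P).

*Step 2: the sign of $h_j$ stays hidden.* Fix an episode and drop the subscript $j$ from $h,f,u,\mu,v,\gamma,n$. Let $\mathcal G$ be generated by $\mathcal H_j$, $f$, and the unordered pair $\{h,-h\}$. By (8), the two signs are equally likely given $\mathcal G$.

Let $\mathcal E\in\mathcal G$ be the event on which
$$mv/2\le\|h\|^2\le2mv,\qquad\sqrt d\,|u'f|\le\gamma, \tag{10}$$
$$\max\big\{\|\mu\|,\ \|\mu+f+h\|,\ \|\mu+f-h\|\big\}\le1/2. \tag{11}$$
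Condition on $\mathcal G$ and suppose $\mathcal E$ holds. Let $P^\pm$ be the laws of the episode under $\vartheta=\mu+f\pm h$.

The contexts of the episode are i.i.d., with the same law under $P^+$ and $P^-$. By the chain rule for relative entropy,
$$\mathrm{KL}(P^+,P^-)\le\frac n2\,\mathbb E(2h'X)^2\le2n\|h\|^2(1+d\gamma)\le2\cdot\frac{7mt_j}d\cdot\frac m{6t_j}\cdot\frac{11}{10}\le3 .$$
By (10), $\sqrt d\,\|h\|\ge4\gamma$. Hence (9) shows that every $x$ in the support of $G_t$ has opposite optimal arms under $P^+$ and $P^-$, with both gaps at least $2\gamma$.

The Bretagnolle–Huber inequality [12, Theorem 14.2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $A$. Fix a round $t$ of the episode and such an $x$. Apply the inequality to the event that the rule, if shown $x$ at time $t$, selects the arm that is wrong under $P^+$. This event depends only on the earlier rounds and the rule's coins. Its two error probabilities therefore sum to at least $e^{-3}/2$.

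The context $X_t$ is independent of those rounds and is drawn from $G_t$ with probability $\gamma$. Consequently,
$$\mathbb E[\hat r_t\mid\mathcal G]\ge\gamma\cdot2\gamma\cdot e^{-3}/4\qquad\text{on }\mathcal E. \tag{12}$$

*Step 3: $\mathcal E$ has probability bounded below.* The variable $\|h\|^2/v$ is $\chi_m^2$, and $\inf_{m\ge1}\mathbb P(m/2\le\chi_m^2\le2m)>0$. Given $\mathcal H_j$ and $h$, the variable $u'f$ is centered Gaussian with variance at most $1/t_j$, by (7) and (8). Also $\gamma/\sqrt d\ge(384t_j)^{-1/2}$. So (10) has probability at least an absolute constant $c_0>0$.

Each of $\mu+f\pm h$ has the law of $\vartheta$, and $\mathbb E\|\mu\|^2\le\mathbb E\|\vartheta\|^2\le d/t_0$. By Markov's inequality, (11) fails with probability at most $12d/t_0$. Choose $C_0$ so that this is at most $c_0/2$. Then $\mathbb P(\mathcal E)\ge c_0/2$.

*Step 4: summation.* On $\mathcal E$ we have $\|\vartheta\|\le1/2$. Also $\gamma_j^2\ge cd^{3/2}/t$ throughout episode $j$. By (12),
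$$\sup_{\mathrm{(P)}}R_T\ge\sum_{t_0<t\le T}\mathbb E\big[\hat r_tI(\|\vartheta\|\le1/2)\big]\ge cd^{3/2}\log\Big(\frac{T+1}{t_0+1}\Big).$$
If $T\ge d^4$, then $t_0+1\le CT^{7/8}$. The logarithm is then at least $\log(T)/16$ for $T\ge T_0$. ∎

## 6. Conclusion

When conditions (C.I)–(C.IV) of Song and Zhou are imposed given the past, the worst-case regret of optimally truncated LinUCB is of order $d^2\log(T)$, and the minimax regret is of order $d^{3/2}\log(T)$. Any proof of an $O(d\log(T))$ bound must therefore use more than these conditional properties. In the low dimensional regime, independence and (C.V) are each enough.

We have not determined the minimax rate for $T<d^4$, or its dependence on the number of arms.

## Appendix A. Bounds for Tr-LinUCB: proof of Theorem 3.4

### A.1 Proof of part (i)

We follow [17, Section 5], with martingale inequalities in place of those for independent variables. Let $S_1=\lceil C_1d^2\log(T)\rceil$ and $S=\min\{2S_1,T\}$. Rounds up to $S$ cost at most $2m_RS$, so we may assume $S=2S_1<T$. For large $C_1$, the following hold together with probability at least $1-C/T$.

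(a) $(\hat\theta_t^{(k)}-\theta_k)'V_t^{(k)}(\hat\theta_t^{(k)}-\theta_k)\le\beta_t^{(k)}$ for both arms and all $t\le T$.

(b) For all $u,v\in\mathcal S^{d-1}$, at least $S_1/4$ of the first $S_1$ contexts satisfy $\min\{|u'X_s|,|v'X_s|\}\ge\ell_1/2$.

(c) $\sum_{t_1<s\le t_2}X_sX_s'I(X_s\in\mathcal U^{(k)})\succeq\frac12\ell_0^2(t_2-t_1)\mathbb I$ for both arms, whenever $t_2\le T$ and $t_2-t_1\ge S_1$.

Statement (a) fails with probability at most $2/T$ by [1, Theorem 2], which allows adaptive contexts.

For (b), take a net of the sphere with mesh $\ell_1/(2\sqrt D)$ and at most $e^{Cd\log(d)}$ points. For each pair of net points, (C.IV) gives conditional probability at least $1/2$ that both projections exceed $\ell_1$ in absolute value. Azuma's inequality and a union bound give (b).

For (c), use a union bound and the following matrix Chernoff inequality [18, Theorem 3.1]. If adapted positive semidefinite $d\times d$ matrices have norm at most $D$, and their conditional means sum to at least $\mu\mathbb I$, then their sum is at least $\mu\mathbb I/2$ with probability at least $1-de^{-\mu/(8D)}$.

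Assume (a)–(c), and put $c_1=\min\{\ell_1^2/32,\ell_0^2/2\}$. Call arm $k$ *settled* once $V_t^{(k)}\succeq c_1S_1\mathbb I$. Since $\beta_t^{(k)}\le Cd\log(T)$, for large $C_1$ the index of a settled arm is within $\ell_0/2$ of its mean, with or without the bonus.

By (b), the smallest eigenvalues of $V_{S_1}^{(1)}$ and $V_{S_1}^{(2)}$ sum to at least $\ell_1^2S_1/16$. So one arm, say arm 1, is settled at time $S_1$. During $(S_1,S]$, the index of arm 2 is at least its mean, so arm 2 is chosen on $\mathcal U^{(2)}$. By (c), it is settled at time $S$.

After time $S$, each arm $k$ is chosen on $\mathcal U^{(k)}$. Using (c) again, the event
$$\mathcal E_t=\{V_t^{(k)}\succeq(c_1t/3)\mathbb I\text{ for }k=1,2\}$$
holds for all $S\le t\le T$. Hence $\mathbb P(\mathcal E_t^c)\le C/T$.

Write $M_t^{(k)}=\sum_{s\le t,\,A_s=k}X_s\epsilon_s$, so that
$$\hat\theta_t^{(k)}-\theta_k=(V_t^{(k)})^{-1}(M_t^{(k)}-\lambda\theta_k). \tag{13}$$
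Since $\mathbb E\|M_t^{(k)}\|^2\le\sigma^2Dt$, we get $\mathbb E[\|\hat\Delta_t-\Delta\|^2I(\mathcal E_t)]\le Cd/t$. For $t\ge S$, conditions (C.I) and (C.II) give
$$\mathbb E[\hat r_{t+1}\mid\mathcal F_t]\le\min\{2m_R,\ L_0D\|\hat\Delta_t-\Delta\|^2\}.$$
Thus $\mathbb E\hat r_{t+1}\le Cd^2/t$, and summation proves (i). ∎

### A.2 Proof of part (ii)

Take $\theta_1=0$ and $\theta_2=-e_1$, so that $\Delta=e_1$. Put $\delta_{t+1}=d/(10\sqrt t)$ for $t\ge d^4$, and $\delta_{t+1}=0$ otherwise. Let $p_t$ be the projection of $\hat\Delta_t$ onto $e_1^\perp$, and let $u_t=p_t/\|p_t\|$, with $u_t=e_2$ if $p_t=0$. Let $G_{t+1}$ be uniform on $\{x_t,-x_t\}$, where
$$x_t=\delta_{t+1}e_1-\sqrt{d-\delta_{t+1}^2}\;u_t .$$
This is an instance in (P). Each $F_t$ is symmetric and supported on $\sqrt d\,\mathcal S^{d-1}$.

Suppose $\hat\Delta_t'x_t<0$. Since the bonuses are even, the index of arm 1 minus that of arm 2 is strictly smaller at $x_t$ than at $-x_t$. The rule cannot then choose both arm 1 at $x_t$ and arm 2 at $-x_t$. Hence
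$$\mathbb E\hat r_{t+1}\ge\tfrac12\delta_{t+1}^2\,\mathbb P(\hat\Delta_t'x_t<0). \tag{14}$$

We may assume $R_T\le d^2\log(T)$. Fix $t$ with $C_2d^4\log(T)\le t<T$, where $C_2$ is large and depends only on $\lambda$.

*Step 1: the design matrices.* By (C.II), the expected number of wrong choices up to time $t$ is at most $\inf_{y>0}(5ty+R_T/y)\le Cd\sqrt{t\log(T)}$. Each wrong choice changes $V_t^{(k)}$ by at most $d$ in norm, relative to optimal choices on the same contexts.

By symmetry, $X_sX_s'I(k\text{ is optimal at }X_s)$ has conditional mean within $d\delta_s$ of $\mathbb I/2$. The sum of these matrices, centered by their conditional means, has expected squared Frobenius norm at most $td^2$. Combining these bounds,
$$\mathbb E\|V_t^{(k)}-t\mathbb I/2\|\le\lambda+Cd^2\sqrt{t\log(T)} .$$
For large $C_2$, Markov's inequality shows that with probability at least $0.99$,
$$\|t(V_t^{(k)})^{-1}-2\mathbb I\|\le1/50\qquad\text{for }k=1,2. \tag{15}$$

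*Step 2: the noise.* Let $\Gamma_t$ be the projection of $M_t^{(1)}-M_t^{(2)}$ onto $e_1^\perp$. Then $\mathbb E\|\Gamma_t\|^2\ge(d-1)t\ge2dt/3$. Expanding one Gaussian increment gives
$$\mathbb E\|\Gamma_s\|^4\le\mathbb E\|\Gamma_{s-1}\|^4+6d\,\mathbb E\|\Gamma_{s-1}\|^2+3d^2,$$
so $\mathbb E\|\Gamma_t\|^4\le3d^2t^2$. By the Paley–Zygmund inequality, $\|\Gamma_t\|\ge\sqrt{dt/3}$ with probability at least $1/27$.

Since $\sum_k\mathbb E\|M_t^{(k)}\|^2=dt$, we also have $\max_k\|M_t^{(k)}\|\le10\sqrt{dt}$ with probability at least $0.99$.

*Step 3: conclusion.* These two events and (15) hold together with probability at least $1/60$. On their intersection, for large $C_2$, equation (13) gives
$$\big\|t(\hat\Delta_t-\Delta)-2(M_t^{(1)}-M_t^{(2)})\big\|\le\tfrac25\sqrt{dt}+3\lambda\le\tfrac12\sqrt{dt}.$$
It follows that $\|p_t\|\ge\frac12\sqrt{d/t}$ and $e_1'\hat\Delta_t\le1+41\sqrt{d/t}\le2$. Therefore
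$$\hat\Delta_t'x_t\le\frac d{5\sqrt t}-\frac d{2\sqrt{2t}}<0 .$$
By (14), $\mathbb E\hat r_{t+1}\ge d^2/(12000\,t)$. Summing over $t$ and using $d^4\le T^{4/5}$ proves (ii). ∎

## Appendix B. Proof of Lemma 3.2

Let $\Psi\sim\mathrm{Unif}(\sqrt d\,\mathcal S^{d-1})$. By [17, Lemmas D.1 and D.3], for unit vectors $u,v$ and $0<y\le1$,
$$\mathbb P(|u'\Psi|\le y)\le2y,\qquad\mathbb E[(v'\Psi)^2I(|u'\Psi|\le y)]\le4y .$$

For (C.I), $\mathbb E_t|\theta_2'X_t|\le1+2\sqrt d\,\delta_t\le2$, and the other parts are immediate. For (C.II), $\|\Delta\|\ge1/2$ gives $\mathbb P_t(|\Delta'X_t|\le y)\le4y+y$.

For (C.III), each $\mathcal U^{(k)}$ contains a half-space $\{u'x>1/8\}$ with $\|u\|=1$. By symmetry, $\mathbb E[(v'\Psi)^2I(u'\Psi>1/8)]\ge1/4$, and $(1-\delta_t)/4\ge\ell_0^2$.

For (C.IV), $\mathbb P_t(|u'X_t|\le1/16)\le1/8+\delta_t\le1/4$. ∎

## Appendix C. Auxiliary result

The following is a Schatten-norm argument of the kind developed for matrix products in [8].

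**Lemma C.1.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be adapted, with $\|x_s\|^2\le D$ and conditional second moments at least $\ell_0^2\mathbb I$. Let $\eta=3/(\ell_0^2N)$, and suppose $p=\lfloor1/(2\eta D)\rfloor\ge1$. With $B_s=\mathbb I-\eta x_sx_s'$,*
$$\mathbb P\big(\|B_1\cdots B_N\|>1/2\big)\le de^{-p}.$$

*Proof.* Let $H_0=\mathbb I$ and $H_s=B_sH_{s-1}B_s$, so that $\|H_N\|=\|B_1\cdots B_N\|^2$. The Lieb–Thirring inequality [14] states that $\operatorname{tr}\big((BHB)^p\big)\le\operatorname{tr}(H^pB^{2p})$ for positive semidefinite $B,H$ and integers $p\ge1$.

Since $(1-a)^{2p}\le1-pa$ for $0\le2pa\le1$, we have $B_s^{2p}\preceq\mathbb I-p\eta x_sx_s'$. Successive conditioning gives
$$\mathbb E\operatorname{tr}(H_N^p)\le d(1-p\eta\ell_0^2)^N\le de^{-3p}.$$
By Markov's inequality, the probability is at most $4^pde^{-3p}\le de^{-p}$. ∎
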